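# Sharp Overlap Bounds for LMI Analytic Centers using an Exact Formula for the Intersection of Two Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum determinant problems are often solved to obtain an ellipsoid, which is then used to classify points as inside or outside. The log-determinant gap $\epsilon$ reported by a solver compares the volumes of the computed and the optimal ellipsoid, but does not directly say how much they overlap. We determine the largest fraction of the optimal ellipsoid that a feasible one can miss, for every dimension and every gap, allowing the centers to differ. The worst case is a ball through an equator of the optimal ball. For concentric ellipsoids, the best dimension-free bound is $\frac12-e^{\epsilon/2}\Phi(-\sqrt\epsilon)$, where $\Phi$ is the standard normal distribution function. In particular, every ellipsoid containing a convex body contains more than half of its Löwner ellipsoid, and one half is optimal. The main tool is an exact one-dimensional integral for the intersection volume of two arbitrary ellipsoids. We close by applying the bounds to stopping rules.

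## 1. Introduction

Many methods based on linear matrix inequalities (LMIs) return an ellipsoid
$$\mathcal E(X,c)=\{x\in\mathbb R^N:(x-c)^TX(x-c)\le 1\},\qquad X\succ0 .$$
Its volume is proportional to $|X|^{-1/2}$, where $|X|$ is the determinant. When $c=0$ and $X$ is restricted to a convex set $\mathcal D$, the smallest ellipsoid is given by the analytic center, the solution of the *maxdet* problem [10]
$$\max_X\ |X|\quad\text{s.t.}\quad X\in\mathcal D,\ X\succ0. \tag{1.1}$$

To allow unknown centers as well, call a family $\mathcal F$ of ellipsoids *convex* if it has the following property. Whenever two members are described by quadratic inequalities $q_0\le0$ and $q_1\le0$, the inequality $(1-t)q_0+tq_1\le0$ describes a member for every $t\in[0,1]$. The feasible ellipsoids of (1.1) form a convex family. So do all the ellipsoids containing a convex body, the smallest of which is its Löwner ellipsoid.

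Let $\mathcal E_*=\mathcal E(X_*,c_*)$ have minimum volume in a convex family. A solver returns a member $\mathcal E_f=\mathcal E(X_f,c_f)$ and a certificate
$$\log|X_*|-\log|X_f|\le\epsilon. \tag{1.2}$$

Roig-Solvas and Sznaier [8] observed that applications often depend on which points lie in the ellipsoid, and not only on its volume. This led them to convert (1.2) into a bound on $\|X_f-X_*\|_F$, which has order $\epsilon^{1/3}$ for small gaps and diverges for large ones. Their motivation suggests a more direct question: how many points of $\mathcal E_*$ does $\mathcal E_f$ leave out? We therefore study the *missed fraction*
$$m=\frac{\operatorname{vol}(\mathcal E_*\setminus\mathcal E_f)}{\operatorname{vol}(\mathcal E_*)} .$$
This quantity is independent of coordinates. Together with the volume ratio, it determines the relative volume of the set on which the two ellipsoids disagree.

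We prove that
$$m\le m_N(\epsilon):=\frac{N}{2\pi}\int_0^1\arctan\sqrt{\frac{e^{\epsilon/N}-1}{1-u}}\;u^{N/2-1}\,du , \tag{1.3}$$
and that equality is attained for every $N$ and $\epsilon$. The right side is at most $\sqrt{(1+1/N)\epsilon/2\pi}$, and it stays below $1/2$ however large the gap is. For problem (1.1), the best bound valid in all dimensions is
$$m\le m_\infty(\epsilon):=\tfrac12-e^{\epsilon/2}\,\Phi(-\sqrt\epsilon). \tag{1.4}$$

Earlier stability estimates control the parameters of the ellipsoid in a norm. Besides [8], there are bounds of order $\sqrt\epsilon$ with dimension-dependent constants for John ellipsoids of log-concave functions [4, Lemma 6.2], and dimension-free ones for nearly extremal central cuts [12]. For concentric ellipsoids, $m$ can be written in terms of a Gaussian quadratic form, as in (4.4) below, and Pinsker's inequality then gives $m\le\sqrt\epsilon/2$. That estimate has the right order, but it is not sharp, is vacuous for $\epsilon\ge4$, and does not cover different centers. Extremal problems for Gaussian quadratic forms under trace and norm constraints are studied in [3, 9]. To our knowledge, (1.3), (1.4) and the one-half property are new.

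Section 2 normalizes the problem and expresses $m$ as an average angle. Section 3 proves the formula for the intersection volume, and Section 4 derives (1.3) and (1.4) from it. Section 5 treats stopping rules, and Section 6 concludes.

## 2. Bound Derivation

Volume ratios, the gap and the convexity of a family are all invariant under invertible affine maps. We may thus assume that $\mathcal E_*$ is the unit ball $B$ and that $\mathcal E_f=\mathcal E(X,c)$ with $X$ diagonal. Then (1.2) reads $-\log|X|\le\epsilon$. Define
$$\alpha=\frac{\operatorname{Tr}X}{N},\qquad A=\frac X\alpha=\operatorname{diag}(a_1,\dots,a_N),\qquad Q=A-I,\qquad b=Ac,$$
$$w_0=\frac{1-\alpha-c^TXc}{\alpha},\qquad h(x)=x^TQx-2b^Tx .$$
We have $\operatorname{Tr}Q=0$. Dividing the inequality that defines $\mathcal E(X,c)$ by $\alpha$ gives
$$\mathcal E(X,c)=\{x:\ 1-\|x\|^2+w_0-h(x)\ge0\}. \tag{2.1}$$

The optimality of $B$ is used only through the next lemma. For $c=0$ it is the trace inequality of [8, Lemma 2.1], and for Löwner ellipsoids it also follows from John's conditions [5].

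**Lemma 2.1.** *If $B$ has minimum volume in a convex family containing $\mathcal E(X,c)$, then $w_0\ge0$.*

*Proof.* The polynomial $(1-t)\|x\|^2+t(x-c)^TX(x-c)-1$ has quadratic part $X_t=I+t(X-I)$ and minimum value $-r_t$, where $r_t=1-t\,c^TXc+O(t^2)$. The ellipsoid it describes has volume $r_t^{N/2}|X_t|^{-1/2}\operatorname{vol}(B)$. The logarithmic derivative of this volume at $t=0$ is $\frac N2(1-\alpha-c^TXc)$, and it must be non-negative. ∎

### 2.1. The missed fraction as an average angle

From now on $x$ is uniformly distributed in $B$, and $u=\|x\|^2$ has density $\frac N2u^{N/2-1}$ on $[0,1)$. We write $\mathbb E$ for expectation and $\mathbb H$ for the open upper half-plane. Set
$$T_w(x)=1+\frac{w-h(x)}{1-\|x\|^2}.$$
For $w\in\mathbb H$ we have $\operatorname{Im}T_w\ge\operatorname{Im}w$. By (2.1), $T_{w_0}(x)$ is negative outside $\mathcal E(X,c)$ and positive in its interior. Bounded convergence gives
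$$\pi m=\lim_{\eta\downarrow0}\mathbb E\arg T_{w_0+i\eta}(x). \tag{2.2}$$
In the next section we replace $T_w(x)$ in this average by a function of $u$ alone.

## 3. The Intersection Volume of Two Ellipsoids

The intersection volume of two ellipsoids is used in statistics to compare confidence regions. Rabiei and Saleeby [7] report that no general formula is known, and give exact formulas under an additional condition together with Monte Carlo methods. In this section $\mathcal E(X,c)$ is arbitrary, so $w_0$ may have either sign.

For $z\in\mathbb H$ define, with principal powers,
$$G(z)=\prod_{j=1}^N(a_j-z)^{1/N},\qquad S(z)=1-z-G(z)+\sum_{j=1}^N\frac{b_j^2}{a_j-z}.$$
Both functions extend continuously to the real axis, except at the poles of the last sum. Our formula uses a root of the scalar equation
$$(1-u)\,G(z)+S(z)+w=0. \tag{3.1}$$

The first two lemmas adapt known facts: the integral representation of the geometric mean [6], and Biane's analysis of a similar equation in free probability [1]. We include their proofs.

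**Lemma 3.1.** *Let $k(a)$ be the number of indices with $a_j<a$, and let $\nu$ be the non-negative measure on $[\min a_j,\max a_j]$ with density $\frac1\pi\sin\!\big(\pi k(a)/N\big)\prod_j|a-a_j|^{1/N}$. Then*
$$1-z-G(z)=\int\frac{d\nu(a)}{a-z}.$$
*Hence $S(z)=\int\frac{d\mu(a)}{a-z}$, where $\mu$ is the sum of $\nu$ and point masses $b_j^2$ at the $a_j$.*

*Proof.* The boundary value of $G$ at a real point $a$ is $e^{-i\pi k(a)/N}\prod_j|a-a_j|^{1/N}$. It is real outside $[\min a_j,\max a_j]$, so $G$ extends by reflection to the complement of that interval. For $z<0$, and therefore for all large $|z|$,
$$G(z)=-\frac{g(s)}s,\qquad s=\frac1{z-1},\qquad g(s)=|I-sQ|^{1/N}. \tag{3.2}$$
Since $\operatorname{Tr}Q=0$, we have $g(s)=1+O(s^2)$, so $1-z-G(z)$ vanishes at infinity. Apply Cauchy's formula and shrink the contour onto the interval. ∎

**Lemma 3.2.** *For each $u\in[0,1)$, equation (3.1) has a solution $z(u,w)$ that is continuous in $w\in\overline{\mathbb H}$, analytic in $w\in\mathbb H$, and satisfies $\operatorname{Im}z(u,w)\ge\operatorname{Im}w$. For $w\in\mathbb H$ it is continuous in $u$. For real $w$, any root in $\mathbb H$ equals $z(u,w)$, and if there is a negative root then $z(u,w)<0$.*

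*Proof.* Let $\mu_u=\mu-(1-u)\nu$, which is a non-negative measure. By Lemma 3.1, equation (3.1) says $H(z)=w$, where
$$H(z)=-(1-u)G(z)-S(z)=(1-u)(z-1)-\int\frac{d\mu_u(a)}{a-z}.$$
Define
$$J(z)=\int\frac{d\mu_u(a)}{|a-z|^2},\qquad \Omega=\{z\in\overline{\mathbb H}:J(z)\le1-u\}.$$
The set $\Omega$ is closed by Fatou's lemma and contains no pole of $S$, so $H$ is continuous on it. The integral expression for $H$ remains valid at its real points, by dominated convergence. On $\Omega$ we have
$$\operatorname{Im}H(z)=\big(1-u-J(z)\big)\operatorname{Im}z,\qquad |H(z)-(1-u)(z-1)|\le\mu_u(\mathbb R)^{1/2}, \tag{3.3}$$
the inequality by Cauchy–Schwarz. The identity also holds on all of $\mathbb H$.

Suppose that $H(z)=H(z')$ for distinct $z,z'\in\Omega$. Then $\int\frac{d\mu_u}{(a-z)(a-z')}=1-u$. It follows that $\mu_u\neq0$ and
$$\int\Big|\frac1{a-z}-\frac1{a-\overline{z'}}\Big|^2d\mu_u=J(z)+J(z')-2(1-u)\le0 .$$
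This forces $z=\overline{z'}$, so both points are real and equal, a contradiction.

Thus $H$ is injective on $\Omega$, and it is proper by (3.3). It is therefore a homeomorphism onto a closed subset of $\overline{\mathbb H}$. The part of this subset in $\mathbb H$ is the image of the non-empty open set $\{z\in\mathbb H:J(z)<1-u\}$, so it is open. By connectedness, $H(\Omega)=\overline{\mathbb H}$.

Let $z(u,\cdot)$ be the inverse map. The bound on its imaginary part follows from (3.3). For $w\in\mathbb H$ we have $|H'(z)|\ge1-u-J(z)>0$, so the implicit function theorem gives analyticity in $w$ and continuity in $u$.

Finally, let $w$ be real. A root in $\mathbb H$ has $J=1-u$ and so lies in $\Omega$. If there is a negative root, the smallest one satisfies $1-u-J=H'\ge0$, because $H(z)\to-\infty$ as $z\to-\infty$. It too lies in $\Omega$. ∎

The next identity is the central step of the paper.

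**Lemma 3.3.** *For all $w\in\mathbb H$ and $t\in\mathbb R$,*
$$\mathbb E\,\frac1{T_w(x)+t}=\mathbb E\,\frac1{z(u,w)+t}.$$

*Proof.* For $s$ near $0$, and with $g$ as in (3.2), define
$$\psi_x(s)=1-\|x\|^2+s\,h(x),\qquad \phi_u(s)=1+s^2b^T(I-sQ)^{-1}b-u\,g(s).$$
We first compare the moments of these two functions. For small real $s$, the affine map
$$y=g(s)^{-1/2}(I-sQ)^{1/2}\big(x+s(I-sQ)^{-1}b\big)$$
preserves volume, and completing the square gives $\psi_x(s)=\phi_{\|y\|^2}(s)$. Hence for every integer $n\ge1$,
$$\int_{\mathbb R^N}\big(\psi_x(s)\big)_+^n\,dx=\int_{\mathbb R^N}\big(\phi_{\|y\|^2}(s)\big)_+^n\,dy .$$
In each integral, the region where the integrand is positive differs from $B$ only within a shell of width $O(|s|)$ around the unit sphere. On that shell $\psi$ and $\phi$ are $O(|s|)$. Therefore
$$\mathbb E\,\psi_x(s)^n=\mathbb E\,\phi_u(s)^n+O(|s|^{n+1}). \tag{3.4}$$
Both expectations are analytic near $s=0$, so their Taylor coefficients agree up to order $n$.

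We now use Lagrange's inversion theorem [11, §7.32]. It states that if $\chi$ and $f$ are analytic on $|s|\le\rho$, $f(0)=0$, and $|\chi|<\rho|w|$ on that disc, then $ws=\chi(s)$ has exactly one root $s_0$ in the disc, and
$$f(s_0)=\sum_{n\ge1}\frac{1}{n\,w^{n}}\,[s^{n-1}]\big(f'(s)\chi(s)^n\big). \tag{3.5}$$
Here $[s^{n-1}]$ denotes the Taylor coefficient of order $n-1$.

Take $f(s)=s/(1+(1+t)s)$, so that $f(1/(z-1))=1/(z+t)$. Fix a small $\rho$ and let $\operatorname{Im}w$ be large. The theorem then applies to all $\psi_x$ and all $\phi_u$, and by Cauchy's estimates the series converge uniformly in $x$ and $u$.

For $\chi=\psi_x$, the root is $1/(T_w(x)-1)$. For $\chi=\phi_u$, substituting (3.2) into the definition of $H$ gives $H(1+1/s)=\phi_u(s)/s$. Since $|z(u,w)-1|\ge\operatorname{Im}w>1/\rho$, the root is $1/(z(u,w)-1)$.

By (3.4), the two series (3.5) have the same expectation term by term. This proves the lemma when $\operatorname{Im}w$ is large. Both sides are analytic in $w\in\mathbb H$, since their integrands are analytic and bounded by $1/\operatorname{Im}w$. The identity therefore holds throughout $\mathbb H$. ∎

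**Theorem 3.4.** *Let $\mathcal E(X,c)$ be any ellipsoid, and consider (3.1) with $w=w_0$. Let $\theta(u)$ be the argument of its root in $\mathbb H$ if there is one, let $\theta(u)=\pi$ if there is a negative root, and let $\theta(u)=0$ otherwise. Then*
$$\frac{\operatorname{vol}(B\cap\mathcal E(X,c))}{\operatorname{vol}(B)}=1-\frac N{2\pi}\int_0^1\theta(u)\,u^{N/2-1}\,du .$$

*Proof.* For $z\in\mathbb H$ we have $\arg z=-\int_0^\infty\operatorname{Im}\frac1{z+t}\,dt$, and the integrand has constant sign. Lemma 3.3 and Tonelli's theorem give
$$\mathbb E\arg T_w(x)=\mathbb E\arg z(u,w).$$
Put $w=w_0+i\eta$ and let $\eta\downarrow0$. The left side tends to $\pi m$ by (2.2). Since $G(0)>0$, the point $z=0$ solves (3.1) with $w=w_0$ for at most one $u$. For every other $u$, Lemma 3.2 gives $\arg z(u,w)\to\theta(u)$. By bounded convergence, $\pi m=\mathbb E\,\theta(u)$. ∎

Any pair of ellipsoids can be brought to the form $B,\ \mathcal E(X,c)$, so the theorem gives their intersection volume in general.

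**Example 3.5.** Let $N$ be even and $c=0$, and let $X$ have the eigenvalues $1+\tau$ and $1-\tau$, each $N/2$ times. Then $w_0=0$ and $G(1+iy)=-i\sqrt{\tau^2+y^2}$ for $y>0$. The root is $z=1+i\tau u/\sqrt{1-u^2}$, so
$$m=\frac1\pi\,\mathbb E\arctan\frac{\tau u}{\sqrt{1-u^2}}. \tag{3.6}$$
For $N=2$ and $\tau\to1$ this gives $\frac12-\frac1\pi$, which is indeed the fraction of the unit disc outside the strip $|x_1|\le1/\sqrt2$.

## 4. Final Bound

We return to the optimization problem, where $w_0\ge0$ and $-\log|X|\le\epsilon$. Put $\delta=e^{\epsilon/N}-1$. The definitions give $G(0)=|X|^{1/N}/\alpha$ and $G(0)+S(0)+w_0=1/\alpha$. Hence
$$S(0)\le S(0)+w_0=\big(|X|^{-1/N}-1\big)G(0)\le\delta\,G(0). \tag{4.1}$$
This information at $z=0$ is enough to bound the angle of the root for each $u$ separately.

**Lemma 4.1.** *If $w_0\ge0$ and $-\log|X|\le\epsilon$, then for every $u\in[0,1)$,*
$$\theta(u)\le\arctan\sqrt{\frac{\delta}{1-u}}.$$
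*For $\epsilon>0$, equality holds if and only if $\|c\|^2=\delta$ and $X=I/(1+\delta)$.*

*Proof.* On the negative axis $G>0$ and $S\ge0$, so there is no negative root. If there is no root in $\mathbb H$, then $\theta(u)=0$. Otherwise let $z=re^{i\theta}\in\mathbb H$ be the root, and define
$$\ell(\zeta)=\frac{\operatorname{Re}(ie^{-i\theta}\zeta)}{\sin\theta}.$$
This is the real-linear functional with $\ell(1)=1$ and $\ell(z)=0$. We apply it to each term of (3.1).

The principal argument of $a_j-z$ lies in $(\theta-\pi,0)$. Thus $ie^{-i\theta}(a_j-z)$ has argument
$$\varphi_j=\arg(a_j-z)+\tfrac\pi2-\theta\in(-\tfrac\pi2,\tfrac\pi2),$$
and its real part is $a_j\sin\theta$. Its modulus is therefore $a_j\sin\theta/\cos\varphi_j$. By the concavity of $\log\cos$,
$$\ell(G(z))=G(0)\,\frac{\cos\big(\frac1N\sum_j\varphi_j\big)}{\prod_j(\cos\varphi_j)^{1/N}}\ge G(0). \tag{4.2}$$

Next let $a>0$. Using $\bar z=2r\cos\theta-z$ and $|a-z|\ge r\sin\theta$, we get
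$$-\ell\Big(\frac1{a-z}\Big)=\frac{2r\cos\theta-a}{|a-z|^2}=\frac1a\Big(\frac{r^2}{|a-z|^2}-1\Big)\le\frac{\cot^2\theta}{a}, \tag{4.3}$$
with equality only at $a=\operatorname{Re}z$.

Integrate (4.3) against $\mu$ and combine the result with (3.1), (4.1) and (4.2):
$$(1-u)G(0)\le(1-u)\,\ell(G(z))+w_0=-\ell(S(z))\le S(0)\cot^2\theta\le\delta\,G(0)\cot^2\theta .$$
If $\theta\ge\pi/2$, the left side of (4.3) is negative, so $-\ell(S(z))\le0$. This contradicts the chain above. Hence $\theta<\pi/2$ and $\tan^2\theta\le\delta/(1-u)$.

Equality forces $w_0=0$, $S(0)=\delta G(0)$, and $\mu$ to be a point mass. Then $\nu=0$, which means $A=I$. It follows that $\|c\|^2=S(0)=\delta$ and $\alpha=1/(1+\delta)$. Conversely, for these data (3.1) becomes $(1-u)(1-z)^2+\delta=0$, whose root in $\mathbb H$ is $1+i\sqrt{\delta/(1-u)}$. ∎

**Theorem 4.2.** *Let $\mathcal E_*$ have minimum volume in a convex family of ellipsoids in $\mathbb R^N$, and let the member $\mathcal E_f$ satisfy (1.2). Then*
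$$m\le m_N(\epsilon),\qquad m_N(\epsilon)<\frac12,\qquad m_N(\epsilon)\le\sqrt{\frac{(N+1)\,\epsilon}{2\pi N}} .$$
*The first bound is attained for every $N$ and every $\epsilon>0$. It is attained exactly when, in coordinates where $\mathcal E_*=B$, the ellipsoid $\mathcal E_f$ is a ball of radius $\sqrt{1+\delta}$ centered at distance $\sqrt\delta$ from the origin.*

*Proof.* The first bound and its equality case follow from Lemma 2.1, Theorem 3.4 and Lemma 4.1. To see that equality occurs, note that the balls $\{\|x\|^2-2tx_1-1\le0\}$, $t\in\mathbb R$, form a convex family. Its smallest member is $B$, and the member with $t=\sqrt\delta$ is the stated ball.

The second bound holds because $\arctan<\pi/2$.

For the third, the inequality $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2)$ gives $\arctan^2y\le\log(1+y^2)$. Bernoulli's inequality then gives
$$\arctan^2\sqrt{\frac\delta{1-u}}\le\frac{\log(1+\delta)}{1-u}=\frac{\epsilon}{N(1-u)}.$$
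The bound follows because, by the log-convexity of $\Gamma$,
$$\mathbb E\,(1-u)^{-1/2}=\sqrt\pi\,\frac{\Gamma(\frac N2+1)}{\Gamma(\frac{N+1}2)}\le\sqrt{\frac{\pi(N+1)}2}. \qquad ∎$$

Concentric pairs can be embedded in higher dimensions without changing $m$, which removes the dependence on $N$.

**Theorem 4.3.** *For problem (1.1) in any dimension, $m\le m_\infty(\epsilon)\le\sqrt{\epsilon/2\pi}$. For each $\epsilon>0$, the value $m_\infty(\epsilon)$ is approached by ellipsoids containing a cube as $N\to\infty$.*

*Proof.* We first show that $m_N\to m_\infty$. Write $u=e^{-2Y/N}$, where $Y$ is a standard exponential variable. By bounded convergence,
$$\lim_{N\to\infty}m_N(\epsilon)=\frac1\pi\,\mathbb E\arctan\sqrt{\frac{\epsilon}{2Y}}=\frac1\pi\int_0^{\pi/2}\Big(1-e^{-\frac\epsilon2\cot^2\theta}\Big)d\theta=m_\infty(\epsilon).$$
The last step is Craig's formula $\Phi(-t)=\frac1\pi\int_0^{\pi/2}e^{-t^2/(2\sin^2\theta)}d\theta$ for $t\ge0$ [2].

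For any norm $\|\cdot\|_K$ on $\mathbb R^N$, the integral of $e^{-\|x\|_K^2/2}$ is the volume of its unit ball times a constant depending only on $N$. Apply this to $B$ and to $B\cap\mathcal E(X,0)$. For a standard Gaussian vector $\xi$, we obtain
$$1-m=\mathbb E\exp\Big(-\tfrac12\big(\xi^T(X-I)\xi\big)_+\Big). \tag{4.4}$$
Replacing $X$ by $\operatorname{diag}(X,I_k)$ therefore leaves $m$ unchanged. It also preserves $|X|$ and the condition $\operatorname{Tr}(X-I)\le0$, which is $w_0\ge0$. Theorem 3.4 and Lemma 4.1 give $m\le m_{N+k}(\epsilon)$ for every $k$. Letting $k\to\infty$ here and in the third bound of Theorem 4.2 proves both inequalities.

For sharpness, consider the cube with vertices $\{\pm N^{-1/2}\}^N$, with $N$ even. If $\mathcal E(X,c)$ contains it, averaging over the vertices gives $\operatorname{Tr}X/N+c^TXc\le1$, so $|X|\le1$. Thus $B$ is optimal, whether or not the center is fixed.

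The ellipsoid of Example 3.5 passes through every vertex, and its gap is $\epsilon$ when $\tau^2=1-e^{-2\epsilon/N}$. With $u=e^{-2Y/N}$ we have $\tau^2u^2/(1-u^2)\to\epsilon/(2Y)$. Hence (3.6) tends to $m_\infty(\epsilon)$. ∎

Since $m_\infty(\epsilon)\to1/2$ as $\epsilon\to\infty$, the two theorems give a statement in which the gap no longer appears.

**Corollary 4.4.** *Every ellipsoid containing a convex body contains more than half of the volume of its Löwner ellipsoid. No larger constant is valid in all dimensions, even for cubes.*

**Remark 4.5 (inner approximations).** Regions of attraction are often estimated by $\{x^TX^{-1}x\le1\}$, so that (1.1) maximizes the volume. In coordinates where the computed ellipsoid is $B$, the optimal one has matrix $X_f^{1/2}X_*^{-1}X_f^{1/2}$. This matrix has trace at most $N$ by Lemma 2.1, and determinant at least $e^{-\epsilon}$. The proof of Theorem 4.3 shows that at most a fraction $m_\infty(\epsilon)$ of the computed ellipsoid lies outside the optimal one.

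For inscribed ellipsoids with a free center, no dimension-free bound exists. Consider the cone defined by $x_1\ge-1$ and by $v^Tx\le1$ for all unit vectors $v$ with $v_1=1/N$. It lies between $B$ and a regular simplex circumscribed about $B$, so $B$ is its largest inscribed ellipsoid.

Fix $\tau>0$ and let $N$ be large. Take the ellipsoid centered at $\tau e_1$ with semi-axis $1+\tau$ along $e_1$ and all other semi-axes $\sqrt{1-2\tau/(N-1)}$. Its support function equals $1$ at $-e_1$ and at every such $v$, so it is inscribed. As $N\to\infty$, its relative volume tends to $(1+\tau)e^{-\tau}$, which is close to $1$ for small $\tau$. Yet the hyperplane $x_1=\tau/2$ separates all but a vanishing fraction of the two ellipsoids.

## 5. Numerical Application

Theorem 4.2 gives a stopping rule that needs no information about scaling or conditioning. To miss at most a fraction $p$ of the optimal ellipsoid, it suffices to stop when
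$$\epsilon\le\frac{2\pi N}{N+1}\,p^2. \tag{5.1}$$
The figures below are evaluations of our formulas, not solver output.

Consider the test problem of [8], the minimum volume ellipsoid covering $100$ points in dimension $N=50$. For any point set with full affine span, Theorem 4.2 gives $m\le0.403\sqrt\epsilon$. A gap of $6.1\times10^{-4}$ therefore certifies that $99\%$ of the optimal ellipsoid is covered. The experiment in [8] uses $X^{1/2}$ as its variable, so its gap is half of ours.

Little is lost by using (5.1) for this class of problems. Take a Hadamard matrix of order $52$ with a constant column, delete that column and one other, and divide by $\sqrt{50}$. The $52$ rows are vertices of the cube and have the same first and second moments as the full vertex set. Their Löwner ellipsoid is therefore $B$. As $\epsilon\to0$, formula (3.6) gives
$$m\sim\sqrt{\frac{2\epsilon}{50\pi}}\;\frac{\Gamma(13)}{\Gamma(12.5)}\approx0.395\sqrt\epsilon .$$
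For small $p$, no rule based only on the gap can relax the threshold (5.1) by more than about $4\%$.

The bounds also remain informative for large gaps. For problem (1.1) in any dimension, gaps of $0.01$, $1$ and $4$ give missed fractions of at most $0.038$, $0.239$ and $0.332$.

## 6. Future Work and Conclusions

We have found the exact worst-case overlap between a feasible and an optimal ellipsoid of a convex family, as a function of the dimension and the gap. The extremal pairs differ from those for the Euclidean error. In [8] the worst case places the whole gap on one eigenvalue, whereas here it is spread over all of them.

The bound $m_N$ is attained among convex families in each dimension. For the narrower classes of concentric problems and Löwner problems, we have proved sharpness only as $N\to\infty$, and their exact values in a fixed dimension remain open. Since Theorem 3.4 needs no optimality assumption, it may also help to find the least dilation of $\mathcal E_f$ that covers a prescribed fraction of $\mathcal E_*$.
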